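# A lower bound for preserving completeness during incremental acquisition of Bayesian knowledge bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A knowledge base is built a few rules at a time, and one would like it to define a probability distribution after every change. For Bayesian knowledge bases (BKBs), the theorem of Santos, Santos and Shimony that rule weights are conditional probabilities assumes that every assignment has an inference. We ask what it costs to keep this property, assignment completeness, throughout acquisition. Call a BKB complete if it is assignment complete and locally normalized. Over binary variables, a stable complete BKB can be acquired through complete stages, two rules at a time, in quasi-polynomially many sessions. Linearly many suffice if its rules have bounded length. We prove that this fails under weak stability. For every fixed $k\ge2$ we construct complete BKBs with $n$ binary variables and $O(n)$ rules of bounded length that are hard to acquire. Reaching their conditional probability tables from independent variables takes $2^{\Omega(n^{1/4}/\log n)}$ sessions, if each session adds at most $k$ rules, deletes at most $k$, and leaves the base assignment complete. The bound is unconditional. It allows arbitrary intermediate weights, auxiliary variables, and any encoding of the final tables by rules.

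*Keywords:* Bayesian knowledge bases; Knowledge acquisition; Assignment completeness; Stability; Lower bounds

## 1. Introduction

A knowledge base is rarely written in one sitting. Rules are added, split, corrected and withdrawn over many sessions, often while the system is in use. It therefore matters what the base means between sessions, as well as what it means at the end.

Bayesian knowledge bases (BKBs) [13] were designed for this way of working. A BKB is a set of weighted if-then rules. Like Bayesian networks with local structure [3,11], it can express dependencies that hold only in some contexts. It may also be cyclic, and it may be incomplete, leaving some assignments of its variables without an inference.

Santos, Santos and Shimony [14] studied how the meaning of a rule survives changes to a BKB. They introduced *stability*, which can be tested in polynomial time, and proved that weights are conditional probabilities in a stable BKB that is assignment complete and probabilistically complete. For incomplete stages they proved an identity between sums over inferences. They also showed that every assignment complete BKB satisfies a milder condition, *weak stability*.

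This suggests a discipline for the knowledge engineer: start with independent variables, and leave the base complete after every session. Each stage then defines a distribution in which its weights are conditional probabilities. Our question is whether this discipline is affordable.

The closest results concern a single base or a single table. Deciding consistency of a BKB is NP-hard [12], and deciding weak stability is coNP-complete [14]. These theorems say that a stage may be hard to check, but they do not bound the number of stages. In a complete base, the rules with a given consequent form a partition into subcubes. Filmus et al. [6] construct *irreducible* partitions, in which no nontrivial group of cells can be merged. However, every partition of the Boolean cube into subcubes is refined by a decision tree of quasi-polynomial size [5,7], so no single table is a serious obstacle. We know of no earlier lower bound on the length of an acquisition through complete stages.

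In this paper we show that the tables of a cyclic base can obstruct one another. Consider a complete target with $n$ binary variables and $m$ rules.

- Sessions of two rules always suffice, and at most $5\cdot2^n$ of them are needed. If the target is stable, $(n+1)^{O(\log^2m)}$ suffice, and $O(n)$ if its rules also have bounded length (Theorem 3.4).
- For every fixed $k\ge2$, some weakly stable targets with $O(n)$ rules of bounded length need $2^{\Omega(n^{1/4}/\log n)}$ sessions of $k$ rules when all stages are assignment complete. With polynomially many rules of logarithmic length, the same bound holds for $k$ as large as $\Omega(n^{1/4}/\log n)$ (Theorem 3.12).

The lower bound asks only that the last stage reproduce the target's conditional probability tables, by whatever rules. If incomplete stages are allowed, the same target can be entered in $m$ sessions. Tolerance of incompleteness can thus shorten acquisition from $2^{n^{\Omega(1)}}$ sessions to linearly many.

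Section 2 gives the definitions. Section 3 proves the upper bounds, constructs the hard targets, and proves the lower bound.

## 2. Bayesian knowledge bases

We use the model of [14]. Every variable has a fixed finite range. A *literal* is a statement $v=a$, and a *partial assignment* is a consistent set of literals. We identify a vertex of a decision tree with the partial assignment that leads to it. Logarithms are to base 2.

**Definition 2.1.** A *rule* $R$ has a partial assignment $\mathrm{ant}(R)$ as antecedent, a literal $\mathrm{con}(R)$ on a further variable as consequent, and a weight $P(R)\in[0,1]$. A *BKB* is a finite set of rules such that

- distinct rules with the same consequent have inconsistent antecedents, and
- rules for distinct values of one variable, with pairwise consistent antecedents, have total weight at most 1.

A rule *mentions* the variables in its antecedent, and their number is its *length*. The set of variables of $B$ is $H(B)$. A rule $R$ is *active* at a complete assignment $x$ if $\mathrm{ant}(R)$ and $\mathrm{con}(R)$ hold in $x$. At most one rule for each variable is active. The graph $G_B(x)$ has an arc $u\to v$ when the active rule for $v$ mentions $u$.

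**Definition 2.2.** $B$ is *assignment complete* if, for every complete assignment $x$ to $H(B)$, every variable has an active rule and $G_B(x)$ is acyclic.

This restates Definition 3.5 of [14], since the only possible inference for $x$ consists of the active rules. In an assignment complete base, the antecedents of the rules for $v=a$ partition the assignments to the other variables.

**Notation.** For assignment complete $B$, let $q_B(v=a\mid x)$ be the weight of the rule for $v=a$ whose antecedent holds in $x$. This function is the *table* of $v$.

**Definition 2.3.** $B$ is *complete* if it is assignment complete and $\sum_a q_B(v=a\mid x)=1$ for all $v$ and $x$.

**Definition 2.4.** Rules $R_1,\dots,R_t$ form an *unstable chain* if $\mathrm{con}(R_i)\in\mathrm{ant}(R_{i+1})$ for $i<t$ and $R_1$ mentions the variable of $\mathrm{con}(R_t)$. A BKB with no such chain is *stable*.

Weak stability forbids only those unstable chains that meet further consistency conditions. We need just one fact about it.

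**Theorem 2.1** (Santos, Santos and Shimony [14], Lemma 3.16 and Theorem 3.20). *Every subset of an assignment complete BKB is weakly stable.*

We now formalize acquisition.

**Definition 2.5.** A *$k$-life-cycle* of length $T$ is a sequence of BKBs $B_0,\dots,B_T$, called *stages*, with $|B_t\setminus B_{t-1}|\le k$ and $|B_{t-1}\setminus B_t|\le k$ for all $t$. Each step is a *session*. Different stages may have different variables.

Changing a weight or an antecedent counts as one deletion and one addition. A natural first stage on binary variables is the *blank base*, which has one unconditional rule of weight $1/2$ for each literal.

**Definition 2.6.** Let $B$ and $B'$ be assignment complete. Then $B'$ *expresses* $B$ if $H(B)\subseteq H(B')$ and $q_{B'}(v=a\mid x)=q_B(v=a\mid x)$ for all $v\in H(B)$, all $a$, and all complete assignments $x$ to $H(B')$.

In words, $B'$ gives each variable the intended probabilities in every situation, though it may use different rules.

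**Notation.** The *restriction* of $B$ by a partial assignment $\sigma$ is obtained in two steps. Discard the rules for variables assigned by $\sigma$ and the rules whose antecedents contradict $\sigma$. Then erase the literals of $\sigma$ from the remaining antecedents.

**Proposition 2.2.** *Restriction preserves assignment completeness and stability. Restricting every stage of a $k$-life-cycle by the same $\sigma$ gives a $k$-life-cycle.*

**Proof.** Two surviving antecedents are consistent after restriction exactly when they were before, so the result is a BKB. Its graph at $x$ is an induced subgraph of $G_B(x\cup\sigma)$, and each of its unstable chains comes from one in $B$. A rule added or deleted in a restricted session comes from a rule added or deleted in the original session. □

## 3. Acquisition through complete stages

### 3.1. Semantics and upper bounds

We first check that complete stages have the intended semantics, whether or not they are stable. The argument is a finite version of the context-dependent sampling orders of Milch et al. [9,10].

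**Proposition 3.1.** *Let $B$ be complete. There is a decision tree that queries all variables on every branch, such that a vertex querying $v$ contains the antecedent of a rule for $v=a$, for every $a$. Moreover, $p(x)=\prod_v q_B(v=x(v)\mid x)$ is a distribution, and every rule satisfies*
$$p(\mathrm{ant}(R)\wedge\mathrm{con}(R))=P(R)\,p(\mathrm{ant}(R)).$$

**Proof.** Some variable has unconditional rules for all its values. Otherwise, give each variable a value that has no such rule. At this assignment every variable has a parent, so there is a cycle. Query a variable whose rules are all unconditional, restrict by the answer, and recurse.

Walk down the resulting tree, choosing each answer with the weight of its rule. The walk ends at $x$ with probability $p(x)$. Let $R$ be a rule for $v=a$. A vertex that queries $v$ either contains $\mathrm{ant}(R)$ or contradicts it. Hence the event $\mathrm{ant}(R)$ is a disjoint union of vertices at which $v=a$ is chosen with probability $P(R)$. □

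The *variable graph* of $B$ has an arc $u\to v$ if some rule for $v$ mentions $u$.

**Lemma 3.2.** *An assignment complete BKB is stable if and only if its variable graph is acyclic.*

**Proof.** An unstable chain gives a cycle. Conversely, let a rule $R$ for $v=a$ mention $u$. Take an assignment satisfying $\mathrm{ant}(R)$ and change $u$ to any other value. The rule for $v=a$ that now applies must conflict with $R$, and it can do so only at $u$. Thus every literal on $u$ occurs in the antecedent of a rule for $v=a$. Following a cycle of the variable graph, we can therefore choose rules that form an unstable chain. □

**Lemma 3.3.** *Let $B$ be complete, with binary variables. Suppose that each variable $v$ has a decision tree $\mathcal T_v$ on the other variables such that*

(a) *every leaf contains the antecedent of a rule for $v=0$ and of a rule for $v=1$, and*

(b) *for every $x$, the graph with an arc $u\to v$ whenever $\mathcal T_v$ queries $u$ on $x$ is acyclic.*

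*If the trees have $t$ leaves in all, there is a 2-life-cycle of complete BKBs from the blank base to $B$ of length at most $5t$. Throughout it, rules for $v$ mention only variables of $\mathcal T_v$.*

**Proof.** To *split* a rule on $u$ is to replace it by two rules of the same weight, with $u=0$ and $u=1$ added to the antecedent. Split the blank rules along the trees, using at most $2t$ sessions. Then, one leaf at a time, give the two rules at the leaf their weights from $B$. Call the result $B^*$.

We can also reach $B^*$ from $B$ by splits. Push each rule $R$ for $v$ down $\mathcal T_v$, keeping a rule with antecedent $\mathrm{ant}(R)\cup\rho$ for each current vertex $\rho$ consistent with $\mathrm{ant}(R)$. By (a), this antecedent equals $\rho$ at a leaf. Each split increases the number of rules, so at most $2t$ splits occur. Reverse them to reach $B$.

At every stage, the antecedents for each literal form a partition and the tables sum to 1. The rule for $v$ that is active at $x$ mentions only variables that $\mathcal T_v$ queries on $x$. By (b), every stage is complete. □

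**Theorem 3.4.** *Let $B$ be complete, with $n$ binary variables and $m$ rules of length at most $s$. There is a $k$-life-cycle of complete BKBs from the blank base to $B$ in each of the following cases:*

(i) *$k=2$ and the length is at most $5\cdot2^n$;*

(ii) *$k=2^{s+1}$ and the length is $n$;*

(iii) *$B$ is stable, $k=2$, and the length is at most $5n\cdot\min\{2^{2s^2},(n+1)^{O(\log^2m)}\}$. In this case all stages are stable.*

**Proof.** (i) Let $\mathcal T_v$ be the tree of Proposition 3.1, cut off at the vertices that query $v$. These trees have $2^n-1$ leaves in all, and Lemma 3.3 applies.

(ii) Each antecedent covers at least a $2^{-s}$ fraction of the assignments, so a variable has at most $2^{s+1}$ rules. Install the rules one variable at a time. The graph of each stage at $x$ is a subgraph of $G_B(x)$.

(iii) We build $\mathcal T_v$ from variables mentioned by the rules for $v$. Lemma 3.2 then gives condition (b) and the stability of all stages. It suffices to build one tree for each of the two literals on $v$ and compose them. An antecedent *survives* at a vertex if it is consistent with that vertex. We use two known strategies.

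The first (see [4]) repeatedly queries all variables of one survivor. Every other survivor conflicts with it at a variable not yet queried, so each round reduces the number of unqueried variables in every survivor. The depth is at most $s^2$.

For the second [5,7], suppose that $t\ge2$ antecedents survive. One covers at least a $1/t$ fraction of the current subcube, so it has at most $\log m$ unqueried literals. One of these literals is contradicted by at least $(t-1)/\log m$ survivors. Query its variable. An answer that agrees with the literal multiplies $t-1$ by at most $1-1/\log m$. A branch therefore has $O(\log^2m)$ such answers, and their positions determine it. There are at most $(n+1)^{O(\log^2m)}$ leaves. □

The rest of this section shows that in (iii), stability cannot be replaced by weak stability.

### 3.2. Rigid partitions and hidden violations

Consider the partition $\{000,111,{*}01,1{*}0,01{*}\}$ from [6]. No two of its cells can be merged, so to simplify it by splits and merges one must first split a cell. Splitting makes a rule mention a new variable, which is forbidden if that variable may be a descendant of the consequent. We need a version of this obstruction that withstands larger sessions. Related partitions into points and edges appear in [6].

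Given a matching $\mathcal M$ of the cube $\{0,1\}^r$, call a subcube *closed* if no edge of $\mathcal M$ has exactly one endpoint in it. A subcube is *proper* if it is not the whole cube.

**Lemma 3.5.** *Let $d\ge1$ and $r=8d$. There is a matching $\mathcal M$ for which every proper closed subcube fixes more than $d$ coordinates. In particular, more than $2^d$ proper closed subcubes are needed to cover the cube.*

**Proof.** Consider the pairs $(D,c)$ in which $D$ is a subcube fixing exactly $d$ coordinates and $c$ is one of them. There are $d2^d\binom{8d}{d}<d\cdot44^d$ pairs. For each pair, $128^d$ disjoint edges leave $D$ in direction $c$, and any one edge of the cube meets at most two of them. Since $2d\cdot44^d<128^d$, we can greedily choose disjoint edges, one for each pair.

Now let $D'$ fix between 1 and $d$ coordinates, including $c$. It contains a subcube $D$ fixing exactly $d$ coordinates. The edge chosen for $(D,c)$ leaves $D'$. □

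The *cells* of $\mathcal M$ are its edges and the unmatched points. They partition the cube into proper subcubes. The cell containing $\eta$ leaves coordinate $c$ free exactly when $\eta$ is matched in direction $c$. Whether this happens does not depend on $\eta_c$.

Our second tool is a system of constraints of which one is always violated, although short rules cannot be relied on to find the violation. We use Tseitin's parity constraints on an expander [15,16]. The functional in the proof is of the kind used by Grigoriev [8].

**Lemma 3.6.** *For every sufficiently large $K$ there are an integer $N$ with $K<N=O(K)$, a set of $3N/2$ binary variables, and constraints indexed by $\mathbb Z_N$, each on three variables, such that every assignment violates some constraint. Moreover, there is a family of partial assignments of size at most $K$, called live, with these properties.*

(L1) *The empty assignment is live, and subsets of live assignments are live.*

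(L2) *A live assignment that assigns all three variables of a constraint satisfies it.*

(L3) *Let $\rho$ be live. Suppose that every complete assignment extends exactly one of $\alpha_1,\dots,\alpha_t$, and that $|\rho|+|\alpha_j|\le K$ for all $j$. Then some $\rho\cup\alpha_j$ is consistent and live.*

**Proof.** There is a constant $\gamma>0$ such that, for all large even $N$, some cubic graph on $N$ vertices has at least $\gamma|S|$ edges leaving each vertex set $S$ with $|S|\le N/2$ [2]. Take such a graph on $\mathbb Z_N$, with $N$ just above $\max\{K,3K/\gamma\}$. Put a variable on each edge. Constraint $i$ says that the edges at $i$ have odd sum if $i=0$ and even sum otherwise. Adding the constraints shows that they cannot all hold.

Deleting a set $F$ of at most $K$ edges leaves a component $\Gamma(F)$ with more than $N/2$ vertices. Otherwise some union of components would have between $N/3$ and $N/2$ vertices, and more than $K$ edges would leave it.

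Let $\Omega_i$ be the set of assignments that violate constraint $i$ alone. The zero assignment lies in $\Omega_0$. Flipping the edges of a path from $i$ to $i'$ is a bijection from $\Omega_i$ to $\Omega_{i'}$, so all these sets are nonempty.

Let $g$ be a function that depends only on a set $F$ of at most $K$ variables. Define $E(g)$ as its mean over $\Omega_i$, where $i\in\Gamma(F)$. This does not depend on $i$, because the path can avoid $F$. It does not depend on $F$, because any two of the large components intersect. Expanding $g$ into multilinear monomials on $F$ shows that $E$ agrees with the linear functional on polynomials of degree at most $K$ determined by its values on monomials.

Call $\rho$ live if $|\rho|\le K$ and its indicator satisfies $E(1_\rho)>0$. Property (L1) is immediate. If $F$ contains all edges at $i$, then $i\notin\Gamma(F)$, which gives (L2). For (L3), apply $E$ to the identity $1_\rho=\sum_j1_\rho1_{\alpha_j}$. □

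By (L3), a live assignment of size less than $K$ has a live extension to any one further variable.

### 3.3. An interlocked knowledge base

The variables will be arranged in a ring of levels. Tables on level $i+1$ contain the partition of Lemma 3.5, placed on certain variables of level $i$, the *keys*. Level $i$ contains *switches* that can carry a dependency from level $i+1$ back to those keys. No short rule can tell that a switch is off, so an intact level $i$ prevents the simplification of level $i+1$. At each assignment, a violated constraint cuts the ring.

**Parameters.** Let $2\le k\le w$, with $w$ sufficiently large. Put
$$d=\lceil\log 2k\rceil,\quad r=8d,\quad \lambda=\lceil4\log w\rceil,\quad \ell=\lambda(w+1),\quad L=4\ell+2,\quad K=(L+4k)w.$$
Take $\mathcal M$ from Lemma 3.5, and take $N$ and the constraints from Lemma 3.6.

**Control variables.** These are the *edge variables* of Lemma 3.6, together with $\lambda$ disjoint blocks of $w+1$ *selectors*. Since $NLr=O(w^3\log^3w)\le2^\lambda$, we can give the triples $(i,j,c)\in\mathbb Z_N\times[L]\times[r]$ distinct names in $\{0,1\}^\lambda$. An assignment *selects* a triple if the parities of the blocks spell its name. At most one triple is selected. Any triple can still be selected after $w$ selectors have been fixed.

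**Switches.** Each triple has a switch $S(i,j,c)$ on level $i$. It consists of binary variables, called *nodes*, arranged in $L$ columns with at most two nodes per column. One node of the last column is its *key* $h(i,j,c)$.

Let $W(i,j)$ be the set of nodes in column $j$ of all switches on level $i$. Then $|W(i,j)|\le2rL=4r(2\ell+1)$. The *lock* of every node in $W(i+1,j)$ is the tuple
$$\mathbf h(i,j)=(h(i,j,1),\dots,h(i,j,r)).$$
Thus the index $j$ of a switch names the column that it serves on the next level.

Each node $v$ has a decision tree computing a Boolean function $f_v$. This function does not give the value of $v$. It decides whether $v$ reads its lock. The columns of $S(i,j,c)$ and their trees are as follows.

1. The *collector* occupies the first $2\ell+1$ columns, with one node in each. Divide $W(i+1,j)$ among these nodes, at most $4r$ to each. A collector node queries its share and the preceding collector node, if any, and returns their parity.

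2. The *gate* is the single node of the next column. It queries the keys $h(i,j,c')$ with $c'\ne c$. If the value of $\mathbf h(i,j)$ is matched in direction $c$, it queries the last collector node and returns its value. Otherwise it returns 0.

3. The remaining $2\ell$ columns form $2\lambda$ *testers* in series. The input of the first is the gate, the output of each is the input of the next, and the output of the last is the key. For $t\le\lambda$, testers $t$ and $\lambda+t$ both compare block $t$ with bit $t$ of the name.

A tester for selectors $\xi_1,\dots,\xi_{w+1}$ and a bit $\beta$ has nodes $u_{\mu,0},u_{\mu,1}$ in its $\mu$th column, for $1\le\mu\le w+1$. The tree of $u_{\mu,b}$ queries $\xi_\mu$, and then queries and returns $u_{\mu-1,b\oplus\xi_\mu}$. Here $u_{0,0}$ is the input, and $u_{0,1}$ is the constant 0, which needs no query. The output is $u_{w+1,\beta}$.

At a fixed assignment, the queries between nodes of a tester form two disjoint paths. The path from the input ends at the output exactly when the block has parity $\beta$. Call the last $\ell$ columns of a switch *late*. We obtain two facts about paths of tester queries.

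(S1) In a selected switch, such a path leads from the gate to the key. The tree of each tester node on it returns the value of the preceding node.

(S2) In an unselected switch, no such path leads from the gate to a late node, and every such path that ends at the key contains only late nodes.

The tree of a node on level $i$ queries only selectors and other nodes on levels $i$ and $i+1$. Hence $f_v$ does not depend on $v$, on the lock of $v$, or on the edge variables.

**Shadows.** For each node $v$, add a binary variable $v^*$ on the same level. Arrange the shadows of each set $W(i,j)$ in a chain. Shadows are not counted as nodes. They will ensure that other encodings of the tables are as hard to reach as our own.

**Rules.** We specify which variables each variable *reads* at an assignment $x$. A control variable reads nothing. A node or shadow on level $i$ reads the three variables of constraint $i$. If that constraint is violated, it reads nothing else. If it is satisfied, the following are also read.

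- A node $v$ reads the variables queried by its tree. If $f_v(x)=1$, it also reads the keys fixed by the cell that contains the value of its lock.
- The gate of $S(i,j,c)$ reads, in addition, the last shadow of $W(i+1,j)$.
- A shadow $v^*$ reads the variables queried by the tree of $v$, and the preceding shadow in its chain, if any. If $f_v(x)=0$, it also reads $v$.

If $x'$ agrees with $x$ on the variables that $z$ reads at $x$, then $z$ reads the same variables at $x'$. The partial assignments $\alpha$ that $z$ can read therefore partition the assignments. Let $A$ consist of the rules $\alpha\Rightarrow z=0$ and $\alpha\Rightarrow z=1$, for all $z$ and all such $\alpha$. We ignore weights until Theorem 3.12.

The rules of $A$ have length $O(r)=O(\log k)$. The number of variables is $O(NrL^2)=O(w^4\log^4w)$.

**Lemma 3.7.** *$A$ is assignment complete.*

**Proof.** Fix $x$. We must show that $G_A(x)$ is acyclic. No cycle meets a control variable or a level whose constraint is violated. Delete these variables and call the remaining graph $G$. At least one level has been deleted, so after a cyclic renumbering we may treat the levels as linearly ordered. The arcs of $G$ are of three kinds.

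- *Up arcs* go from a key to a node on the next level whose lock contains it.
- *Down arcs* go to the preceding level and end at a collector node, a gate or a shadow.
- *Flat arcs* stay on one level. They go from one column of a switch to the next, from a key to a gate, from a node to a shadow, or from a shadow to the next in its chain.

Form $G'$ by deleting the flat and down arcs into the gate of the selected switch, if there is one. The *tail* of a switch is the path found by following tester queries backwards from its key. It begins at the gate if the switch is selected, and otherwise contains only late nodes. Let $Z$ be the union of the tails in $G$. An arc of $G'$ into a node of $Z$ comes from the preceding node of its tail or is an up arc. Hence:

(1) Every $G'$-ancestor of a node in $Z$ lies earlier on the same tail, or lies in $Z$ on a lower level.

In particular, a path that starts outside $Z$ never meets a key. Hence:

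(2) Along a $G'$-path that starts outside $Z$, the level never increases. While the level is constant, the path moves forward through the columns of one switch, then possibly forward along a chain of shadows.

It follows that $G'$ is acyclic.

Suppose that $G$ has a cycle. Then some switch $S(i,j,c)$ is selected, with gate $y$ and key $h$, and there is a $G'$-path $\pi$ from $y$ to a variable $z$ such that $z\to y$ is a deleted arc. By (1), no key on a level at most $i$, other than $h$, can be reached from $y$ in $G'$. So $z$ is either the last collector node of the switch or the last shadow of $W(i+1,j)$.

In both cases $\pi$ visits level $i+1$. For the collector, this is because $\pi$ cannot enter it through a lock and must enter from $W(i+1,j)$. Thus $\pi$ contains an up arc $h\to u$ with $u\in W(i+1,j)$. Then $f_u(x)=1$, and the cell containing the value of $\mathbf h(i,j)$ fixes coordinate $c$. This value is not matched in direction $c$, so $y$ does not read the collector. Therefore $z$ is the last shadow.

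Let $v^*$ be the first shadow of $W(i+1,j)$ after $u$ on $\pi$. Its predecessor on $\pi$ is either a variable queried by the tree of $v$, and hence a $G'$-parent of $v$, or $v$ itself. In the second case $f_v(x)=0$, so $v\ne u$. Either way, $G'$ has a nonempty path from $u$ to $v$. Both nodes lie in column $j$ of level $i+1$, where no switch is selected.

If column $j$ is not late, then $u\notin Z$, and the path contradicts (2). If it is late, then by (S2) and (1), every $G'$-ancestor of $v$ is a tester node in an earlier column or lies on a lower level. Again there is no such path. □

### 3.4. The lower bound

In Lemmas 3.8–3.11, all bases have the same variables as $A$. For a rule $R$, let $\tau(R)$ be the part of its antecedent on the edge variables. Call $R$ *live* if $\tau(R)$ is live. If $R$ is a rule for a node, let $D(R)\subseteq\{0,1\}^r$ be the subcube of values of the node's lock that are consistent with $\mathrm{ant}(R)$.

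**Definition 3.1.** A base is *narrow* if it is assignment complete and each rule mentions at most $w$ control variables.

**Definition 3.2.** A rule $R$ for a node $v$ is *honest* if one of the following holds:

- $D(R)$ is the whole cube, and $f_v=0$ wherever $\mathrm{ant}(R)$ holds;
- $D(R)$ is proper, and $f_v=1$ wherever $\mathrm{ant}(R)$ holds.

A base is *locked* if all its live rules for nodes are honest.

An honest rule determines $f_v$. So if its antecedent holds in $x$, and flipping $u$ in $x$ changes $f_v$, then it mentions $u$.

Say that $C$ *refines* $A$ if the antecedent of every rule of $C$ contains the antecedent of a rule of $A$ with the same consequent.

**Lemma 3.8.** *A narrow base $C$ that refines $A$ is locked.*

**Proof.** Let $R\in C$ be a live rule for $v\in W(i+1,j)$. Its antecedent contains that of a rule of $A$, which satisfies constraint $i+1$ by (L2). Hence $\mathrm{ant}(R)$ determines $f_v$. If the value is 1, then $D(R)$ lies in a cell, and $R$ is honest.

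Suppose that the value is 0 and that $R$ mentions some $h(i,j,c)$. Extend $\tau(R)$ to a live assignment that also assigns the variables of constraint $i$. Extend this to an assignment $x$ at which $R$ is active and $(i,j,c)$ is selected. Constraints $i$ and $i+1$ both hold. So $G_A(x)$ has a path from $v$ to $v^*$, along the shadows to the gate of $S(i,j,c)$, and by (S1) on to its key. Since $C$ refines $A$, this path lies in $G_C(x)$. The rule $R$ closes it to a cycle, a contradiction. □

**Lemma 3.9.** *A narrow locked base is not stable.*

**Proof.** Let $h=a$ be a literal on a key. Choose an assignment $x'$ to all variables except the edge variables such that $f_h(x')=1$. Consider the rules $R$ for $h=a$ whose antecedents are consistent with $x'$. Their parts $\tau(R)$ partition the assignments to the edge variables, so by (L3) one of them is live. This rule is honest, so its antecedent contains a literal on another key. Repeat from that literal. When a key first recurs, we obtain an unstable chain. □

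The next lemma is the sense in which each level protects the one above it.

**Lemma 3.10.** *Let $C$ be narrow, and let $\rho$ be live with $|\rho|\le4kw$. Suppose that every rule $Q\in C$ for a node on level $i$ is honest whenever $\rho\cup\tau(Q)$ is live. Then $D(R)$ is closed for every rule $R\in C$ for a node on level $i+1$ with $\tau(R)\subseteq\rho$.*

**Proof.** Let $R$ be a rule for $v\in W(i+1,j)$. Suppose that an edge of $\mathcal M$ in direction $c$ has exactly one endpoint $\eta$ in $D(R)$. Then $R$ mentions $h=h(i,j,c)$. Choose an assignment $x'$ to all variables except the edge variables that agrees with $\mathrm{ant}(R)$ and $\mathrm{con}(R)$, gives $\mathbf h(i,j)$ the value $\eta$, and selects $(i,j,c)$. This is possible because $C$ is narrow.

Let $u_0=v$. Let $u_1,\dots,u_g=h$ be the nodes of $S(i,j,c)$ obtained by starting at the collector node whose share contains $v$, continuing along the collector to the gate, and following the path in (S1). Then $g\le L$. For each $t$, flipping $u_{t-1}$ in $x'$ changes $f_{u_t}$. At the gate, this holds because $\eta$ is matched in direction $c$.

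Put $\rho_0=\rho$. For $t=1,\dots,g$, consider the rules for $u_t=x'(u_t)$ whose antecedents are consistent with $x'$. Their edge parts have size at most $w$ and partition the assignments to the edge variables. Also $|\rho_{t-1}|+w\le K$. By (L3), one of these rules, $Q_t$, makes $\rho_t=\rho_{t-1}\cup\tau(Q_t)$ live. By (L1), $\rho\cup\tau(Q_t)$ is live, so $Q_t$ is honest and mentions $u_{t-1}$.

At any complete assignment extending $x'\cup\rho_g$, the rules $R,Q_1,\dots,Q_g$ are active and form a cycle. This contradicts assignment completeness. □

**Lemma 3.11.** *Let $C$ and $C'$ be narrow, with $|C\setminus C'|\le2k$ and $|C'\setminus C|\le2k$. If $C$ is locked, then so is $C'$.*

**Proof.** Call a rule *changed* if it belongs to just one of the two bases. Suppose that $C'$ has a live dishonest rule. Every such rule is changed. Extend the edge part of one of them to a live assignment $\rho$ whose domain consists of the edge variables mentioned by changed rules. Then $|\rho|\le4kw$, and

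(∗) if $Q$ is changed and $\tau(Q)$ is consistent with $\rho$, then $\tau(Q)\subseteq\rho$, so $Q$ is live.

Call a level *bad* if $C'$ has a dishonest rule $R$ for one of its nodes with $\tau(R)\subseteq\rho$. At least one and at most $2k<N$ levels are bad. Since the levels form a ring, there is an $i$ such that level $i+1$ is bad and level $i$ is not.

Lemma 3.10 applies to $C$ with this $\rho$ and $i$, because $C$ is locked. It also applies to $C'$. To see this, let $Q\in C'$ be a rule for a node on level $i$ with $\rho\cup\tau(Q)$ live. If $Q\in C$, it is honest. Otherwise $\tau(Q)\subseteq\rho$ by (∗), and $Q$ is honest because level $i$ is not bad.

Take a dishonest rule $R\in C'\setminus C$ for a literal $v=a$ on level $i+1$, with $\tau(R)\subseteq\rho$. Since $f_v$ does not depend on the edge variables, some complete assignment $x\supseteq\mathrm{ant}(R)\cup\rho$ witnesses the dishonesty. Let $\Phi$ be the set of assignments that agree with $x$ outside the lock of $v$. The function $f_v$ is constant on $\Phi$.

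Let $\mathcal P$ and $\mathcal P'$ be the sets of rules for $v=a$, in $C$ and $C'$ respectively, whose antecedents hold somewhere in $\Phi$. In each set, the subcubes $D(Q)$ partition $\{0,1\}^r$. By (∗) and Lemma 3.10, every changed rule in either set is live and has a closed subcube.

*Case 1: $D(R)$ is the whole cube and $f_v(x)=1$.* Then $\mathcal P'=\{R\}$. Since $R\notin C$, all rules in $\mathcal P$ are changed. They are live and hence honest, so their subcubes are proper as well as closed. Lemma 3.5 gives $|\mathcal P|>2^d\ge2k$, a contradiction.

*Case 2: $D(R)$ is proper and $f_v(x)=0$.* Let $Q\in\mathcal P$ be the rule whose antecedent holds in $x$. It differs from $R$ and overlaps it, so $Q\notin C'$. Thus $Q$ is changed, live and honest. Hence $D(Q)$ is the whole cube and $\mathcal P=\{Q\}$. It follows that all rules in $\mathcal P'$ are changed, so their subcubes are closed. These subcubes are all proper, because they form a partition that includes $D(R)$. Lemma 3.5 gives $|\mathcal P'|>2k$, a contradiction. □

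It remains to remove the assumption of narrowness. We use the exclusive-or substitution and random restriction of Alekhnovich and Razborov (see [1,7]).

**Theorem 3.12.** *For every sufficiently large $w$ and every $k$ with $2\le k\le w$, there is a complete BKB $B$ with the following properties.*

(a) *It has $n=O(w^4\log^4w)$ binary variables and at most $nk^{O(1)}$ rules, each of length $O(\log k)$.*

(b) *Let $B_0,\dots,B_T$ be a $k$-life-cycle of assignment complete BKBs in which $B_0$ is stable and $B_T$ expresses $B$. Then at least $(4/3)^w$ distinct rules occur in it. In particular,*
$$|B_0|+kT\ \ge\ (4/3)^w\ =\ 2^{\Omega(n^{1/4}/\log n)}.$$

*All implied constants are absolute.*

**Proof.** Replace each control variable $z$ of $A$ by a pair of binary variables $z',z''$ with unconditional rules. In each antecedent, replace every literal $z=b$ by an assignment to $z',z''$ of parity $b$, making one rule for each combination of choices. The graphs of the new base are those of $A$ with some sources doubled. It is therefore assignment complete by Lemma 3.7.

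The two values of any variable $v$ have the same list of antecedents $\alpha_1,\dots,\alpha_t$. Give $\alpha_j\Rightarrow v=1$ the weight $j/(t+1)$, and give $\alpha_j\Rightarrow v=0$ the complementary weight. This defines a complete BKB $B$. Its rules have length $O(\log k)$, so each variable has $k^{O(1)}$ rules. This proves (a).

Suppose that a life-cycle as in (b) uses fewer than $(4/3)^w$ distinct rules. We transform it in three steps, using Proposition 2.2.

First, fix every variable outside $H(B)$ to one of its values, the same in all stages. The last stage still expresses $B$. Distinct rules of $B$ with the same consequent have distinct weights, so each antecedent of the last stage describes a subcube inside a single antecedent of $B$. Thus the last stage refines $B$. From now on we drop the weights.

Second, whenever a stage lacks a variable of $B$, add the two unconditional rules for that variable. This preserves stability and assignment completeness. A session can introduce at most $k/2$ variables and remove at most $k/2$, since each variable has at least two rules. We now have a $2k$-life-cycle on $H(B)$.

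Third, independently for each pair $z',z''$, choose one member uniformly and fix it to a uniform value. If a rule mentions a member of the pair, this contradicts its antecedent with probability at least $1/4$. A rule that mentions members of more than $w$ pairs therefore survives with probability less than $(3/4)^w$. By the union bound, some outcome discards all such rules from all stages. Restrict by this outcome. Rename the free member of each pair as $z$, exchanging its two values if its partner was fixed to 1. This turns $B$ into $A$.

We have obtained a $2k$-life-cycle of narrow bases whose first stage is stable and whose last stage refines $A$. The last stage is locked by Lemma 3.8. Applying Lemma 3.11 backwards along the life-cycle shows that the first stage is locked. This contradicts Lemma 3.9. □

### 3.5. Discussion

For fixed $k$, the targets of Theorem 3.12 have $O(n)$ rules of bounded length. They are weakly stable by Theorem 2.1, and their weights are conditional probabilities by Proposition 3.1. A stable target with the same parameters needs only $O(n)$ sessions. So does the hard target if incomplete stages are allowed: enter its rules one at a time, and every stage is weakly stable. At the other extreme, $k=w$ gives targets of polynomial size that resist sessions of $\Omega(n^{1/4}/\log n)$ rules.

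The rule length $O(\log k)$ is optimal up to a constant factor. By Theorem 3.4(ii), complete binary targets with rules of length at most $\log k-1$ can be acquired in $n$ sessions of $k$ rules.

The theorem also separates rules from decision trees, which are a common way to store tables in both acyclic [3] and cyclic [10] models.

**Corollary 3.13.** *Let $B$ be as in Theorem 3.12, and let $B'$ be an assignment complete BKB that expresses $B$. If, for each literal, the antecedents of its rules in $B'$ are the leaves of a decision tree, then $|B'|\ge\frac12(4/3)^w$.*

**Proof.** Fix any auxiliary variables; this preserves the tree form. Grow the trees from their roots, one split per session, giving weight 0 to internal vertices and the final weights to leaves. The first stage has only unconditional rules, so it is stable. Every stage is assignment complete, because its graphs are subgraphs of those of the last stage. This 2-life-cycle uses at most $2|B'|$ distinct rules. □

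For fixed $k$, each table of $B$ taken alone has a decision tree of constant size, by the first strategy in the proof of Theorem 3.4. The corollary says that small trees cannot be chosen for all the tables together without creating a cycle at some assignment.

The lower bound has three limits. It concerns bases that reproduce the tables of the target, and does not cover a base that obtains the same joint distribution from different tables, for example by reversing arcs. It requires every assignment to have an inference at every stage, including assignments of probability zero. Finally, for rules of bounded length, a gap remains between $2^{\Omega(n^{1/4}/\log n)}$ and the upper bound $5\cdot2^n$.

## 4. Conclusions

Every complete BKB on binary variables can be acquired in sessions of two rules, so that every stage defines a distribution in which its weights are conditional probabilities. For stable targets this takes at most quasi-polynomially many sessions, and linearly many when rules have bounded length. For weakly stable targets it can take $2^{\Omega(n^{1/4}/\log n)}$ sessions, even with linearly many rules of bounded length. Auxiliary variables and other encodings of the same tables do not help.

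Stability thus has a role beyond the one it plays in [14]. A single complete base has the intended semantics without it, but stability guarantees that the base can be built economically while keeping those semantics at every step. An acquisition tool that is to reach all small complete BKBs in polynomially many sessions must permit either large sessions or incomplete stages.
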